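# On the Number of Runs Required by FDC Gradient Estimators: An Optimal Transport Characterization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the cost of estimating a gradient by finite differences with common random numbers (FDC), under the usual Lipschitz conditions for infinitesimal perturbation analysis (IPA). Let $G$ be the IPA estimator, $\sigma^2$ its total variance, and $w$ the largest value of $E\langle G,Z\rangle$ over all couplings of $G$ with a standard normal vector $Z$. We construct an FDC scheme whose mean square error, for an expected number $N$ of runs, is asymptotically at most $C(\sigma^2+w^2)/N$, where $C$ is an absolute constant. The intervals must shrink fast enough, and the scheme must be tuned to the law of $G$, for instance by a pilot experiment. It records one bit per run. Conversely, if a scheme can replay its random numbers but cannot inspect or choose them, and records at most $b$ bits per run, its local minimax error is asymptotically at least $\max\{\sigma^2,w^2/(2b\ln 2)\}/N$. For fixed $b$, the cost of FDC relative to IPA is therefore of order $1+w^2/\sigma^2$, for every system. This factor can be proportional to the number of parameters, but it can also remain bounded, as it does for a critically loaded GI/G/1 queue with one parameter per customer.

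**Keywords:** Simulation; gradient estimation; common random numbers; perturbation analysis; optimal transport

## Résumé

Sous les conditions usuelles de l'analyse de perturbation, soit $\sigma^2$ la variance totale du gradient échantillonnal et $w$ sa covariance maximale avec un vecteur normal standard. Nous construisons une méthode de différences finies avec valeurs aléatoires communes dont l'erreur quadratique moyenne, pour $N$ simulations en moyenne, est asymptotiquement au plus $C(\sigma^2+w^2)/N$, si elle est bien calibrée et si les intervalles décroissent assez vite. Cette borne est localement minimax, à un facteur constant près, parmi les méthodes qui ne peuvent que réutiliser leurs valeurs aléatoires et qui retiennent un nombre fixe de bits par simulation.

## 1. Introduction

For a scalar parameter, L'Ecuyer and Perron (1990) showed that FDC converges at the same rate as IPA, under the conditions normally used to justify IPA. They also pointed out an advantage that IPA keeps. With $d$ parameters, it gives the whole gradient from one run, while FDC uses $d+1$ runs per replication. How much of that factor is really necessary for a given system?

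Simultaneous perturbation (Spall 1992) uses only two runs, but its variance grows with $d$. Duchi et al. (2015) proved that a loss of order $d$ is unavoidable in the worst case over a Euclidean ball of gradients. Approximately sparse gradients can be approximated with far fewer runs (Wang et al. 2018, Cai et al. 2022, Qiu and Tong 2024), and Kunsch and Wnuk (2024) give related bounds for $\ell_p$ balls. These results concern particular classes of vectors, and an approximation error, unlike a variance, need not disappear under replication. Jalal et al. (2021) allow an arbitrary distribution, but their goal is to recover one vector, not to estimate a mean.

In this paper, we answer the question for every system that satisfies the IPA conditions, up to a factor that depends only on the number $b$ of bits recorded per run. The factor $d$ is replaced by $1+w^2/\sigma^2$, where $\sigma^2$ is the total variance of the IPA estimator and $w$ is the value of an optimal transport problem between that estimator and a standard normal vector. Neither the upper nor the lower bound contains $d$ or its logarithm, and no sparsity is assumed.

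Both bounds are asymptotic in the number of runs, for a fixed system. The upper bound requires sufficiently small intervals and a convex function adapted to the law of the gradient, and it ignores roundoff inside the simulation. The lower bound is a local minimax bound for schemes that can only replay their random numbers. With exact real outputs, its term in $w$ can fail. We recover that term, up to a logarithm, for linear costs with a small normal component.

Several ingredients are known. The functional $w$ goes back to Fernique (1976), and Liu (2025) relates it to rate-distortion theory. Lemma 1 is a penalized, discrete version of an identity between Gaussian width and integrated least-squares error, used by Zadik (2026). Denoising an average over random directions is common in compressed sensing (see Plan, Vershynin, and Yudovina 2017), and adaptive thresholds appear in Baraniuk et al. (2017). We remove the bias as in Rhee and Glynn (2015), and we bound Fisher information by mutual information as in Barnes and Özgür (2021). The new point is that the two sides of one transport problem give matching bounds. Its dual solution defines the estimator, and its primal solution defines the hardest perturbation of the system.

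Section 2 defines $w$ and the estimator. Section 3 bounds the variance and the number of runs, and gives a central-limit theorem. Section 4 proves the lower bounds, and Section 5 contains examples. [Throughout, $\|\cdot\|$ is the Euclidean norm, $Z$ is a standard normal vector in $\mathbb R^d$, and $C$ is an absolute constant whose value may change.]

## 2. IPA and FDC gradient estimation

Let $h(\theta,\omega)$ be the output of a run with parameter $\theta$ in an open set $\Theta\subseteq\mathbb R^d$ and with sample point $\omega$, whose law is $P$. We want the gradient of $\alpha(\theta)=E[h(\theta,\omega)]$ at $\theta_0$. We use the following vector form of the condition of L'Ecuyer and Perron (1990).

ASSUMPTION A1. The variable $h(\theta_0,\omega)$ is integrable. For almost every $\omega$, $h(\cdot,\omega)$ is differentiable at $\theta_0$ and is Lipschitz with constant $\Gamma(\omega)$ on a fixed neighborhood of $\theta_0$, where $E[\Gamma^2]<\infty$. ∎

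The IPA estimator is $G=\nabla h(\theta_0,\omega)$. By dominated convergence, its mean $\mu$ equals $\nabla\alpha(\theta_0)$. Define

$$\sigma^2=E\|G-\mu\|^2,\qquad w=\max E\langle G,Z\rangle, \tag{1}$$

where the maximum is over all joint laws with the given marginals. We assume $\sigma>0$. The squared Wasserstein distance between the laws of $G$ and $Z$ is $E\|G\|^2+d-2w$. If $\Sigma$ is the covariance matrix of $G$, the Cauchy–Schwarz inequality in an eigenbasis gives

$$0\le w\le \operatorname{tr}\Sigma^{1/2}\le\sigma\sqrt d .$$

For a closed proper convex function $\psi:\mathbb R^d\to(-\infty,\infty]$, let $\psi^*(z)=\sup_x[\langle x,z\rangle-\psi(x)]$ and

$$W(g)=E[\psi^*(Z)]+\psi(g)\in[0,\infty].$$

Kantorovich duality for laws with finite second moments (Villani 2003, Section 2.1) states that the maximum in (1) is attained and that

$$w=\min_\psi E[W(G)]. \tag{2}$$

For $\tau>0$, let $\Pi_\tau(v)$ be the minimizer of $\tau\psi(x)+\|x-v\|^2/2$. This proximal map is 1-Lipschitz in $v$. Let $\Pi_0$ be the identity.

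Once the nominal run $h(\theta_0,\omega)$ has been made, one more run gives the FDC quotient in a direction $a$,

$$D_c(a)=\frac{h(\theta_0+ca,\omega)-h(\theta_0,\omega)}{c}. \tag{3}$$

Our scheme uses these quotients only through *comparisons* with thresholds. We charge one run for each comparison, even when a direction is repeated.

We first describe the scheme in the limit $c\to0$, where $D_c(a)$ is replaced by $\langle a,g\rangle$ and $g=G(\omega)$. A *refinement at resolution $s$* takes an approximation $x$ of $g$ and produces a new one, $x'$. Write $y(a)=\langle a,g\rangle-\langle a,x\rangle$.

1. Draw three standard normal directions. Find the smallest integer $K\ge1$ such that $|y(a)|\le K/s$ for all three. This takes at most $6K$ comparisons.
2. Let $m=K^2$ and $\Delta=K/s$. Draw new standard normal directions $a_1,\dots,a_m$ and $U(0,1)$ variates $U_1,\dots,U_m$, all independent. Find $q_i=\Delta\lfloor y(a_i)/\Delta+U_i\rfloor$ by searching outward from zero. This takes at most $2+|q_i|/\Delta$ comparisons for each $i$.
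3. Return $x'=\Pi_\tau(v)$, where $v=x+m^{-1}\sum_i q_ia_i$ and $\tau=m^{-1}(\sum_iq_i^2)^{1/2}$.

A *tuning* consists of $\psi$, a starting point $x_0$, and a scale $\lambda>0$. For $j\ge1$, let $s_j=2^j/\lambda$ and let $x_j$ be the refinement of $x_{j-1}$ at resolution $s_j$. Draw $J$ independently of everything else, with $P[J\ge j]=2^{1-j}$. Perform only the first $J$ refinements, and return

$$X=x_0+\sum_{j=1}^J2^{j-1}(x_j-x_{j-1}). \tag{4}$$

## 3. Unbiasedness and convergence rates

Fix a tuning and a vector $g$ with $W(g)<\infty$. We compare a refinement with the result of observing $g$ in normal noise of level $1/s$. Let

$$\hat x_s=\Pi_{1/s}(g+Z/s),\qquad \rho^2(s)=E\|\hat x_s-g\|^2 .$$

Part (b) of the next lemma bounds all resolutions together. This is why no logarithm appears in our results.

LEMMA 1. *(a) For all $s,s'>0$, $\|\hat x_{s'}-g\|\le\max(1,s/s')\|\hat x_s-g\|$.*

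*(b) $\sum_{j\ge1}s_j\rho^2(s_j)\le4W(g)$.*

PROOF. For $s\ge0$, define

$$F(s)=\sup_x\left[\langle x-g,Z\rangle-\psi(x)-\tfrac s2\|x-g\|^2\right].$$

For $s>0$, the supremum is attained at $\hat x_s$, so $Z+s(g-\hat x_s)$ is a subgradient of $\psi$ at $\hat x_s$. Let $A=\|\hat x_{s'}-g\|$ and $B=\|\hat x_s-g\|$. Monotonicity of subgradients and the Cauchy–Schwarz inequality give $s'A^2+sB^2\le(s+s')AB$. Equivalently, $(A-B)(s'A-sB)\le0$, which proves (a).

Put $s_0=0$. Using $\hat x_{s_j}$ as a candidate in $F(s_{j-1})$, we get

$$F(s_{j-1})-F(s_j)\ge\tfrac12(s_j-s_{j-1})\|\hat x_{s_j}-g\|^2\ge\tfrac14s_j\|\hat x_{s_j}-g\|^2 .$$

Also, $F(0)=\psi^*(Z)-\langle g,Z\rangle$ and $F(s)\ge-\psi(g)$ for all $s$. Summing over $j$ and taking expectations gives (b). ∎

LEMMA 2. *Let $r=\|g-x\|$. A refinement of $x$ at resolution $s$ makes at most $16+20s^2r^2$ comparisons on average, and*

$$E\|x'-g\|^2\le9\rho^2(s)+19/s^2. \tag{5}$$

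PROOF. The three values of $y$ in step 1 are $r$ times independent standard normals. Let $\chi^2$ be the sum of the squares of these normals, so that $E[\chi^2]=3$ and $E[\chi^{-2}]=1$. Since $sr\chi/\sqrt3\le K\le1+sr\chi$,

$$E[r^2/K^2]\le3/s^2,\qquad E[K]\le1+\sqrt3\,sr,\qquad E[K^2]\le2+6s^2r^2. \tag{6}$$

Given $K$ and $a_i$, the variable $q_i$ has mean $y(a_i)$ and variance at most $\Delta^2/4$. Its sign is never opposite to that of $y(a_i)$, so $E[\,|q_i|\mid K]\le r$. The expected number of comparisons is therefore at most $E[6K+2K^2+srK]\le16+20s^2r^2$.

Write $g-x=ru$, where $u$ is a unit vector, and decompose $a_i=\xi_iu+a_i^\perp$ with $a_i^\perp$ orthogonal to $u$. The vectors $a_i^\perp$ are independent of $(K,q,\xi)$. Hence

$$m^{-1}\sum_iq_ia_i^\perp=\tau\,(Z-\langle Z,u\rangle u)$$

for a standard normal vector $Z$ independent of $(K,q,\xi)$, defined on an enlarged probability space. It follows that

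$$v=g+\tau Z+eu,\qquad\text{where}\quad e=m^{-1}\sum_i(q_i\xi_i-r)-\tau\langle Z,u\rangle .$$

Given $K$, the terms $q_i\xi_i$ are independent, with mean $r$ and variance at most $2r^2+\Delta^2/4$, and $E[q_i^2\mid K]\le r^2+\Delta^2/4$. The two parts of $e$ are uncorrelated. Using (6) and $\Delta^2/m=1/s^2$, we obtain

$$E[\tau^2]\le\frac{13}{4s^2},\qquad E[e^2]\le\frac{19}{2s^2}.$$

Since $\Pi_\tau$ is 1-Lipschitz, Lemma 1(a) with $s'=1/\tau$ gives

$$\|x'-g\|\le\max(1,s\tau)\,\|\hat x_s-g\|+|e| .$$

This also holds when $\tau=0$. Squaring and using the independence of $\tau$ and $Z$ yields (5). ∎

THEOREM 1. *For every tuning and every $g$ with $W(g)<\infty$, the estimator (4) satisfies*

$$E[X]=g,\qquad E\|X-g\|^2\le18\lambda W(g)+10\lambda^2 .$$

*Its expected number of comparisons is at most $C\,[1+W(g)/\lambda+\|g-x_0\|^2/\lambda^2]$.*

PROOF. Let $M_j=2^{j-1}I(J\ge j)$, where $I$ is the indicator function. This is a martingale independent of the sequence $(x_j)$, with $M_1=1$ and $E[(M_{j+1}-M_j)^2]=2^{j-1}$. Summation by parts gives

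$$X-g=\sum_{j\ge1}(M_j-M_{j+1})(x_j-g).$$

The terms have mean zero and are orthogonal. The bound (5) does not depend on the point being refined, so Lemma 1(b) gives

$$\sum_{j\ge1}2^{j-1}E\|x_j-g\|^2\le\frac{9\lambda}2\sum_{j\ge1}s_j\rho^2(s_j)+\frac{19}2\lambda^2\le18\lambda W(g)+10\lambda^2 .$$

The series therefore converges in mean square, and the first two claims follow.

Refinement $j$ is performed with probability $2^{1-j}$. By Lemma 2, the expected number of comparisons is at most

$$32+\frac{80\|g-x_0\|^2}{\lambda^2}+80\sum_{j\ge1}2^{-j}\left[9s_j^2\rho^2(s_j)+19\right].$$

Since $2^{-j}s_j=1/\lambda$, Lemma 1(b) completes the proof. ∎

We now let $g=G(\omega)$ be random. Call a tuning *admissible* if

$$E[W(G)]\le2\lambda\qquad\text{and}\qquad E\|G-x_0\|^2\le4\lambda^2 .$$

By (2), there is an admissible tuning with $x_0=\mu$ and $\lambda=\sigma+w$.

It remains to use a positive interval $c$. Let $p(c)$ be the probability that some comparison made in computing (4) changes its answer when $\langle a,G\rangle$ is replaced by $D_c(a)$. A point outside $\Theta$ receives an arbitrary answer and counts as a change. With probability one, there are finitely many comparisons and none is a tie. Indeed, each $y(a)$ is either zero or continuously distributed, and the thresholds in step 1 are nonzero while those in step 2 are continuously distributed. Therefore $p(c)\to0$ as $c\to0$.

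The FDC estimator $Y_n$ is defined as follows. Take $n$ independent sample points. For each one, compute (4) $k$ times with independent directions and auxiliary variates, using $D_{c_n}$. Any computation that reaches $n^5$ comparisons stops and returns $x_0$. Average the $nk$ results and project the average on the ball of radius $n$ centered at the origin.

THEOREM 2. *Assume* A1. *Fix $k\ge1$ and an admissible tuning, and let $c_n\to0$ fast enough that $p(c_n)\le n^{-5}$. Then $Y_n$ uses at most $Ckn$ runs on average, and there is a matrix $\Sigma_k$ such that*

$$n^{1/2}(Y_n-\nabla\alpha(\theta_0))\Rightarrow N(0,\Sigma_k)$$

*and*

$$\limsup_{n\to\infty}\,nE\|Y_n-\nabla\alpha(\theta_0)\|^2\le\operatorname{tr}\Sigma_k\le\sigma^2+46\lambda^2/k. \tag{7}$$

*If $P$ is replaced by a law $Q$ with $dQ/dP\le2$, and the target by $E_Q[G]$, the bounds on the runs and on the mean square error hold with an extra factor 2, uniformly in $Q$.*

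PROOF. Let $\bar X$ be the average of the $k$ copies of (4) for one sample point, computed with exact directional derivatives and without stopping. Let $\Sigma_k$ be its covariance matrix. By Theorem 1, $E[\bar X\mid\omega]=G$, the second inequality in (7) holds, and each copy makes at most $C$ comparisons on average.

Couple the actual computations with these exact ones. By Markov's inequality, a given copy is affected by the interval or by stopping with probability at most $p(c_n)+Cn^{-5}$. Its expected number of runs increases by at most $n^5p(c_n)\le1$. Outside an event of probability $O(n^{-4})$, $Y_n$ is thus the projection of an average of $n$ independent copies of $\bar X$. That event contributes $O(n^{-2})$ to the mean square error, and the projection does not increase the error for large $n$. This gives (7) and the central-limit theorem.

Under $Q$, the expectation of any nonnegative function of one replication is at most doubled. Moreover, $E_Q[\bar X]=E_Q[G]$, which is bounded uniformly in $Q$, and

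$$E_Q\|\bar X-E_Q[G]\|^2\le E_Q\|\bar X-\mu\|^2\le2\operatorname{tr}\Sigma_k .$$

The same argument then applies. ∎

With $\lambda=\sigma+w$, FDC thus comes within a factor $1+\epsilon$ of the IPA variance using at most $C(1+w^2/\sigma^2)/\epsilon$ runs per replication on average, for any $\epsilon\in(0,1]$.

The law of $G$ need not be known in advance. The next result shows that an approximation is enough.

PROPOSITION 1. *Let $\hat G$ have finite support, and suppose that its law is within Wasserstein distance $\delta\le\sigma/(4\sqrt d)$ of the law of $G$. Let $\hat\mu$, $\hat\sigma$, and $\hat w$ be its parameters, and let $\hat\psi$ attain the corresponding minimum in (2). Then*

$$\psi(x)=\min_y\left[\hat\psi(y)+\frac{d\|x-y\|^2}{2\hat\sigma}\right],\qquad x_0=\hat\mu,\qquad\lambda=\hat\sigma+\hat w$$

*is an admissible tuning for $G$, with $\lambda\le3(\sigma+w)/2$.*

PROOF. Couple the two vectors so that $E\|G-\hat G\|^2\le\delta^2$. Then $\|\hat\mu-\mu\|\le\delta$ and $|\hat\sigma-\sigma|\le\delta$. Attaching $Z$ optimally to either vector shows that $|\hat w-w|\le\delta\sqrt d$. Hence $|\lambda-\sigma-w|\le\sigma/2$ and $\lambda\ge3\sigma/4$, so that $E\|G-x_0\|^2\le\sigma^2+\delta^2\le4\lambda^2$.

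We also have $\psi^*(z)=\hat\psi^*(z)+\hat\sigma\|z\|^2/(2d)$. Taking $y=\hat G$ in the definition of $\psi(G)$ gives

$$E[W(G)]\le\hat w+\frac{\hat\sigma}2+\frac{d\delta^2}{2\hat\sigma}\le w+\sigma\le2\lambda .\qquad∎$$

Empirical laws converge almost surely in Wasserstein distance. A sufficiently large and accurate pilot sample of coordinatewise FDC gradients therefore provides $\hat G$. Its cost does not grow with $n$, but it may be exponential in $d$. Section 5.1 gives a case where no pilot is needed.

## 4. Lower bounds

We now consider arbitrary schemes. A scheme has access to independent sample points $\omega_1,\dots,\omega_N$, which it can reuse in any order but cannot inspect or choose. At each step, it selects an index $i$ and a parameter $\theta$, and records a function of $h(\theta,\omega_i)$ and $h(\theta_0,\omega_i)$ that takes at most $2^b$ values. All its choices, including that function and the decision to stop, may depend on the earlier records and on independent randomization. The case $b=\infty$ means that exact outputs are recorded. Our estimator has $b=1$.

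A lower bound must exclude schemes that simply guess $\mu$. As usual, we require good performance on a neighborhood of the system. For $0<\eta\le1$, let $\mathcal Q$ be the set of laws $Q$ with $|dQ/dP-1|\le\eta$, and define

$$R_N=\inf\ \sup_{Q\in\mathcal Q}E_Q\|Y-E_Q[G]\|^2 .$$

The infimum is over all schemes, with output $Y$, that make at most $N$ runs on average under every $Q\in\mathcal Q$. They may know both $h$ and $P$.

THEOREM 3. *Under* A1, *for every $\eta\in(0,1]$ and every integer $b\ge1$,*

$$\max\left\{\sigma^2,\frac{w^2}{2b\ln2}\right\}\le\liminf_{N\to\infty}NR_N\le\limsup_{N\to\infty}NR_N\le C(\sigma^2+w^2). \tag{8}$$

*The upper bound and the lower bound $\sigma^2$ also hold for $b=\infty$.*

PROOF. For the upper bound, apply Theorem 2 with $k=1$, $\lambda=\sigma+w$, and $n=\lfloor N/C\rfloor$ for a large enough absolute constant $C$.

*A family of perturbations.* Let $S(\omega)\in\mathbb R^d$ be bounded, with mean zero under $P$. For small $v\in\mathbb R^d$, the law $dQ_v=(1+\langle v,S\rangle)\,dP$ belongs to $\mathcal Q$. Write $E_v$ for its expectation. The target $E_v[G]$ is affine in $v$, with divergence $E\langle G,S\rangle$. The score of one sample point is

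$$V=\frac{S}{1+\langle v,S\rangle},$$

and $E_v[V]=0$. Let $V_i=V(\omega_i)$.

Let $T$ consist of the records and the randomization of the scheme. The sample points are conditionally independent given $T$. This follows by induction, since each new record is a function of a single sample point whose index is determined by the past. The likelihood of $T$ under $Q_v$, relative to $P$, is therefore

$$\prod_{i=1}^N\left(1+\langle v,E[S(\omega_i)\mid T]\rangle\right).$$

It is positive and smooth in $v$, and its score is $\sum_iE_v[V_i\mid T]$. These summands are orthogonal: by conditional independence, the expected inner product of terms $i\ne l$ is $E_v\langle V_i,V_l\rangle=0$. The trace of the Fisher information of $T$ is thus

$$\mathcal I(v)=\sum_{i=1}^NE_v\|E_v[V_i\mid T]\|^2. \tag{9}$$

Fix a smooth density $\pi$, supported in a small ball around zero, with $\mathcal J=\int\|\nabla\pi\|^2/\pi<\infty$. The van Trees inequality (Gill and Levit 1995) gives

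$$\int E_v\|Y-E_v[G]\|^2\pi(v)\,dv\ \ge\ \frac{(E\langle G,S\rangle)^2}{\int\mathcal I(v)\pi(v)\,dv+\mathcal J}. \tag{10}$$

We apply this inequality with two choices of $S$.

*The term $\sigma^2$.* Let $S$ be $G\,I(\|G\|\le L)$ minus its mean. By (9), $\mathcal I(v)\le NE_v\|V\|^2$. Let $N\to\infty$ in (10), and then shrink the support of $\pi$. This gives $\liminf NR_N\ge(E\langle G,S\rangle)^2/E\|S\|^2$, which tends to $\sigma^2$ as $L\to\infty$.

*The term in $w$.* Take an optimal coupling in (1), and let

$$S=E[\,Z\,I(\|Z\|\le L)\mid G\,].$$

Then $E[S]=0$, $\|S\|\le L$, and $E\langle G,S\rangle\to w$ as $L\to\infty$. By Jensen's inequality and the symmetry of $Z$,

$$Ee^{\langle u,S\rangle}\le E\cosh\langle u,Z\rangle=e^{\|u\|^2/2}\qquad\text{for all }u .$$

We claim that, for a constant $C_L$ and all $\|v\|\le1/(2L)$,

$$E_ve^{\langle u,V\rangle}\le e^{\beta\|u\|^2/2}\quad\text{for all }u,\qquad\text{where }\beta=1+2C_L\|v\|. \tag{11}$$

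For $\|u\|\ge4L$, this follows from $\|V\|\le2L$. For $\|u\|\le4L$, put $f(x)=e^x-1-x$ and $t=1+\langle v,S\rangle\in[1/2,3/2]$. The left side of (11) equals $1+E[t\,f(\langle u,S\rangle/t)]$. For bounded $x$, the derivative of $tf(x/t)$ in $t$ is at most a constant times $x^2$ in absolute value. The left side therefore exceeds $Ee^{\langle u,S\rangle}$ by at most $C_L\|v\|\|u\|^2$, which proves (11).

By the variational formula for relative entropy and (11), the relative entropy of the law of $V_i$ given $T$, with respect to its unconditional law, is at least

$$\sup_u\left[\langle u,E_v[V_i\mid T]\rangle-\beta\|u\|^2/2\right]=\frac{\|E_v[V_i\mid T]\|^2}{2\beta}.$$

Let $\mathrm{MI}$ denote mutual information under $Q_v$. Since the $V_i$ are independent, (9) gives

$$\mathcal I(v)\le2\beta\sum_{i=1}^N\mathrm{MI}(V_i;T)\le2\beta\,\mathrm{MI}(V_1,\dots,V_N;T). \tag{12}$$

Given the past and the randomization, each record has entropy at most $b\ln2$. The expected number of records is at most $N$, so the last mutual information is at most $Nb\ln2$. Insert this bound in (10). Let $N\to\infty$, then shrink the support of $\pi$, and finally let $L\to\infty$. The result is $w^2/(2b\ln2)$. ∎

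The proof uses only the fact that each record is a function of one sample point with at most $2^b$ values. It therefore also covers a simulator that returns $b$-bit floating-point numbers, whatever its rounding errors.

Section 5.2 shows that the term in $w$ can fail with exact outputs, because one real number can identify a discrete gradient. For linear costs, a very small normal component removes most of that advantage.

THEOREM 4. *Suppose that $h(\theta,\omega)=\langle G_0+\delta Z',\theta-\theta_0\rangle$, where $\delta>0$, $Z'$ is standard normal, and $G_0$ is square integrable and independent of $Z'$. Let $\mu_0$, $\sigma_0>0$, and $w_0$ be the parameters of $G_0$. Then, for $b=\infty$,*

$$\liminf_{N\to\infty}NR_N\ge\frac{w_0^2}{1+\ln(1+\sigma_0^2/\delta^2)} .$$

PROOF. Repeat the last part of the preceding proof, with $S$ constructed from $G_0$. Under $Q_v$, the vector $Z'$ remains standard normal and independent of $G_0$. Only the bound on the mutual information in (12) has to be changed.

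Orthonormalize the directions used on each sample point, and discard the runs whose outputs are already determined. Each remaining run amounts to observing $m+\delta\langle a,Z'\rangle$, where $m=\langle a,G_0-\mu_0\rangle$ and $a$ is a unit vector orthogonal to the earlier directions for that sample point. Given the past and all copies of $G_0$, this observation is $N(m,\delta^2)$. Its relative entropy with respect to $N(0,\sigma_0^2+\delta^2)$ is at most

$$\tfrac12\ln(1+\sigma_0^2/\delta^2)+m^2/(2\sigma_0^2).$$

By Bessel's inequality, the values of $m^2$ for one sample point sum to at most $\|G_0-\mu_0\|^2$. Mutual information is bounded by the expected relative entropy with respect to any fixed reference law. The chain rule then gives

$$2\,\mathrm{MI}(V_1,\dots,V_N;T)\le N\left[\ln(1+\sigma_0^2/\delta^2)+1+L\|v\|\right].$$

We conclude from (10) and (12) as before. ∎

Here $w\le w_0+\delta d$ and $\sigma^2=\sigma_0^2+\delta^2d$. For $\delta=\sigma_0/d$, which changes the variance by a factor $1+1/d$, our estimator is therefore optimal within a factor $C\ln(2d)$, even among schemes with exact outputs.

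## 5. Examples

### 5.1. A GI/G/1 queue with one parameter per customer

We return to the first example of L'Ecuyer and Perron (1990). The queue starts empty, the service times have a density, and $h$ is the average system time of the first $t$ customers, computed by Lindley's recursion. We add a separate parameter $\theta_i$ to the service time of customer $i$, so that $d=t$, and take $\theta_0=0$. Assumption A1 holds with $\Gamma=\sqrt t$.

Let $\ell_i\le t$ be the last of these customers in the busy period of customer $i$. Then

$$G_i=(\ell_i-i+1)/t .$$

Since $\ell_i$ is nondecreasing in $i$, $G$ belongs to the convex set $D$ of vectors $x$ for which $x_i+(i-1)/t$ is nondecreasing and lies in $[0,1]$. Let $\psi$ be zero on $D$ and infinite elsewhere. For $\tau>0$, $\Pi_\tau$ is the projection on $D$, which is an isotonic regression.

Up to a translation, the extreme points of $D$ are the vectors $(0,\dots,0,1,\dots,1)$. So $W(G)$ is the expected maximum of a normal random walk with $t$ steps, which is at most $2\sqrt t$ by Doob's inequality. Any $x_0\in D$, with $\lambda=\sqrt t$, gives an admissible tuning. By Theorem 2, at most $Ck$ runs per replication on average give an asymptotic variance of at most $\sigma^2+46t/k$. No knowledge of the input distributions is used.

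Suppose now that the service and interarrival times have equal means and finite variances. The waiting time of customer $j$ is $B_j-\min_{i\le j}B_i$, where $B$ is a centered random walk with $B_1=0$. Consider the two events

$$\{B_j>0\text{ for }t/4\le j\le t\}\qquad\text{and}\qquad\Big\{B_{\lfloor3t/4\rfloor}<\min_{j\le t/2}B_j\Big\}.$$

By Donsker's theorem, their probabilities have positive limits. For $t/4\le i\le t/2$, the first implies $\ell_i=t$ and the second implies $\ell_i<3t/4$. The variances of these components of $G$ are thus bounded away from zero, and $\sigma^2$ is of order $t$.

Consequently, FDC comes within any fixed factor $1+\epsilon$ of the IPA variance with an expected number of runs per replication that remains bounded as $t\to\infty$. The usual scheme makes $t+1$ runs. The gradient is not sparse here: on the first event, about $t/2$ of its components or more exceed $1/4$.

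### 5.2. A race between $d$ random variables

Let $h(\theta,\omega)=\min_i(X_i+\theta_i)$, where the $X_i$ are i.i.d., integrable, and have a density, and let $\theta_0=0$. Then $G$ is the unit vector that indicates the winner, and $\sigma^2=1-1/d$. The optimal coupling matches the winner with the largest component of $Z$, so

$$w=E[\max_iZ_i]\sim\sqrt{2\ln d}.$$

For $b=1$, the lower bound in (8) is asymptotic to $\log_2d$. Binary search finds the winner with $\lceil\log_2d\rceil$ comparisons. Hence the constant $1/(2\ln2)$ in (8) cannot be improved.

With exact outputs, the single direction $a=(1,2,\dots,d)$ identifies the winner when $c$ is small enough. A lower bound of order $w^2$ therefore needs some restriction, such as those of Theorems 3 and 4.

### 5.3. Activity networks

Let $h$ be the length of a longest path in an acyclic network where arc $i$ has duration $\theta_iX_i$. Suppose that the $X_i$ are positive and square integrable, with a joint density, and let $\theta_0=(1,\dots,1)$. Then $G_i=X_i$ on the critical path and $G_i=0$ elsewhere, so $\sum_iG_i=h(\theta_0,\omega)$. It follows that

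$$w^2\le E[h^2(\theta_0,\omega)]\,E[\max_iZ_i^2]\le C\ln(2d)\,E[h^2(\theta_0,\omega)].$$

If no path has more than $\ell$ arcs, then $h^2\le\ell\|G\|^2$. The product of runs and mean square error is then asymptotically at most $C\ell\ln(2d)E\|G\|^2$.

At the other extreme, put $d$ arcs in series, with i.i.d. durations. Both $w$ and $\sigma^2$ are additive over independent components, so $w^2/\sigma^2$ is proportional to $d$. For this system and fixed $b$, Theorem 3 shows that no scheme avoids a relative cost linear in $d$.

## 6. Conclusion

Under the standard conditions for IPA, and for a fixed number of recorded bits per run, the asymptotic cost of FDC relative to IPA is of order $1+w^2/\sigma^2$. It depends on the system only through the law of its sample gradient. The linear growth in $d$ is real for some systems and is entirely avoidable for others, including a critically loaded queue. Since the lower bound allows arbitrary $b$-bit messages about each sample, the same quantity governs the estimation of a mean vector under a communication constraint.

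Our constants are large, we have not tried to optimize them, and we have made no numerical experiments. The results therefore do not imply a practical gain for moderate $d$. Two questions remain open: the optimal cost with exact outputs for a general system, and the size of the smallest pilot experiment that gives a good tuning.
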